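# The optimal tradeoff between time and approximation for the asymmetric sum of radii

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charikar and Panigrahy showed that a greedy algorithm approximates the minimum sum of $k$ cluster radii on $n$ points within a logarithmic factor, even for asymmetric distances. We determine how much time is needed to replace this factor by a constant in the asymmetric case. The answer changes at ratio 2. For fixed $\varepsilon>0$, ratio $2-\varepsilon$ is W[1]-hard in the parameter $k$, and under Gap-ETH the optimal exponent of $n$ is $\Theta(\varepsilon k)$. Ratio $2+\varepsilon$ is achievable in time $(2/\varepsilon)^{O(k)}n^{O(1)}$. Our main lower bound states that, under ETH, every fixed ratio $\alpha$ requires time $2^{\Omega(k/\alpha)}$, up to factors polynomial in $n$. The constant in the exponent is independent of $\alpha$. For all $\alpha\ge3$ we give a matching algorithm with running time $2^{O(k/\alpha)}n^{O(1)}$. The algorithms are randomized, and the hypotheses are taken in their randomized forms.

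## 1. Introduction

In the sum-radii problem, $n$ points are to be divided into $k$ clusters of smallest total radius. Charikar and Panigrahy [3] gave two offline algorithms for it. Their primal–dual algorithm has ratio $3.504+\varepsilon$ and needs symmetric distances. This ratio was later reduced to $3+\varepsilon$ [1], and Grandoni, Gupta and Yadav [12] recently obtained a polynomial time approximation scheme. Gadekar [10] showed that no scheme runs in time $f(k,\varepsilon)n^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[2]$.

The other algorithm of [3] is greedy and has ratio $H(n-k)=\ln(n-k)+O(1)$. It needs only the directed triangle inequality, so it also applies to distances such as travel times in a network with one-way links. We know of no published improvement or lower bound for this asymmetric case. In comparison, the polynomial time ratio for asymmetric $k$-center is known to be $\Theta(\log^* n)$ under standard assumptions [5,16].

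We ask how far the greedy guarantee can be improved, and at what cost in running time. In Section 2 we observe that its leading term is optimal in polynomial time unless $\mathrm P=\mathrm{NP}$. The rest of the paper treats constant ratios, with the following results.

| Ratio | Achievable in time | Not achievable in time |
|---|---|---|
| $2-\varepsilon$ | $(2/\varepsilon)^{O(k)}\,n^{4\varepsilon k+O(1)}$ | $f(k)\,n^{c\varepsilon k+O(1)}$, under Gap-ETH |
| $2+\varepsilon$ | $(2/\varepsilon)^{O(k)}\,n^{O(1)}$ | $2^{ck}\,n^{O(1)}$, under ETH |
| $\alpha\ge3$ | $2^{O(k/\alpha)}\,n^{O(1)}$ | $2^{ck/\alpha}\,n^{O(1)}$, under ETH |

Here $0<\varepsilon\le1$, and $c>0$ is an absolute constant. In the lower bounds, $\varepsilon$ and $\alpha$ are fixed and the polynomial factor may depend on them. These lower bounds persist if the algorithm may use $k^{O(1)}$ clusters, while our algorithms use at most $k$. Section 3 derives the barrier at 2 from known hardness results for cliques. Section 4 proves the main lower bound. Sections 5 and 6 give the algorithms.

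The main lower bound also holds for set cover, with $k$ the number of sets. For that problem, ratio $\alpha$ is achievable in time $2^{O(k/\alpha)}n^{O(1)}$ by grouping sets [7], and this order of exponent is optimal in an oracle model [9]. We prove it optimal for explicitly given instances. Nelson [15] studied polynomial time hardness in terms of the number of sets. Parameterized lower bounds such as [13] concern the size of the solution, which is a different parameter.

To get the right exponent, we must turn a formula with $N$ variables into an instance with gap $\alpha$ and only $O(\alpha N)$ sets. Known constant-query PCPs lose a polylogarithmic factor, so we give a direct reduction. It draws on several earlier ideas. Encoding a witness so that a moderately larger set contains few encodings goes back to Umans [18]. Forbidding each bad local pattern by its own covering constraint follows Cygan et al. [6]. Resolving a list by a little advice comes from local list decoding [17], in a form close to the decoding of tensor codes [11]. Lin [14] used local decoding to create a gap without the PCP theorem.

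### 1.1. Preliminaries

**Definition 1.1** (asymmetric sum-radii). We are given a set $X$ of $n$ points, an integer $k<n$, and rational distances satisfying $d(i,i)=0$, $d(i,j)>0$ for $i\ne j$, and $d(i,l)\le d(i,j)+d(j,l)$. The ball with center $i\in X$ and radius $r$ is $B(i,r)=\{j:d(i,j)\le r\}$. The goal is to cover $X$ by at most $k$ balls of minimum total radius. The minimum is denoted by Opt.

This is equivalent to the formulation by partitions in [3]. Given a cover, keep the largest ball at each center, put each center in its own cluster, and assign every other point to a ball containing it.

Our hard instances come from directed graphs with arcs of length 1. The distance *capped at $M$* is the minimum of $M$ and the shortest path distance. It satisfies the triangle inequality.

We use the following standard hypotheses, all for bounded-error randomized algorithms.

- **ETH:** for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$.
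- **SETH:** for every $\delta<1$ there is a $w$ such that $w$-SAT cannot be solved in time $O(2^{\delta N})$.
- **Gap-ETH:** for some $\delta,\eta>0$, time $O(2^{\delta N})$ does not suffice to distinguish satisfiable 3-CNF formulas with $O(N)$ clauses from those in which every assignment violates an $\eta$ fraction of the clauses.

Logarithms written $\log$ are to base 2, and $f$ denotes an arbitrary computable function.

## 2. Polynomial time

**Lemma 2.1.** *A feasible set cover instance with $m$ sets and $u\ge1$ elements can be converted in polynomial time to an asymmetric sum-radii instance with $k=m$, $n=m+u$ and the same optimum. Any clustering yields a set cover whose size is at most the cost of the clustering.*

**Proof.** Take a point for each set and each element, with an arc from each set to each of its elements. Cap distances at $m+1$. Given a set cover, use radius 1 at its sets and radius 0 at the other sets.

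Conversely, consider a clustering. If its cost exceeds $m$, return all the sets. Otherwise every radius is below the cap. No arc enters a set point, so all $m$ set points are centers, and there are no other centers. Those of radius at least 1 form a set cover. □

Dinur and Steurer [8] proved that for every $\varepsilon>0$ it is NP-hard to approximate set cover on $u$ elements within $(1-\varepsilon)\ln u$. Hence the greedy guarantee has the optimal leading term.

**Theorem 2.1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate asymmetric sum-radii within $(1-\varepsilon)\ln(n-k)$.*

## 3. Ratios below two

The instances of Lemma 2.1 have obvious centers and can be solved in time $2^kn^{O(1)}$. We now make the centers hard to find.

Let $\Gamma$ be an undirected graph with vertex set $V$, $|V|\ge2$, and clique number $\omega$. For each $i\in[k]$, create a *group* of points $\{(i,v):v\in V\}$, with arcs in both directions between any two of them.

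For each $i<j$ and each ordered pair $(u,v)$ of equal or nonadjacent vertices, create a *sink* $z_{ijuv}$. It receives an arc from every $(i,u')$ with $u'\ne u$ and from every $(j,v')$ with $v'\ne v$. Cap distances at $2k$. The instance has $n\le2k^2|V|^2$ points.

**Lemma 3.1.** *In this instance,* $\mathrm{Opt}=2k-\min(k,\omega)$.

**Proof.** Assign the vertices of a clique of size $\min(k,\omega)$ to different groups, and use them as centers of radius 1. In each other group use any center, with radius 2. All groups are covered. A sink attached to a group of radius 2 is covered by that group. A sink $z_{ijuv}$ between two groups of radius 1 is missed only if their centers are $(i,u)$ and $(j,v)$, which the choice of a clique excludes.

Conversely, take a solution of cost less than $2k$. We may assume that the radii are integers. No arc enters a group from outside, so each group contains exactly one center, and its radius is at least 1. Suppose $(i,u)$ and $(j,v)$ are centers of radius 1, with $i<j$. Then $u$ and $v$ are distinct and adjacent, since otherwise $z_{ijuv}$ is uncovered. Thus at most $\min(k,\omega)$ centers have radius 1. □

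A $(2-\varepsilon)$-approximation therefore distinguishes $\omega\ge k$ from $\omega<\varepsilon k$. We use two results on this task.

- Lin [14] showed that it is W[1]-hard for each fixed $\varepsilon>0$.
- Chalermsook et al. [2] showed that under Gap-ETH there are constants $\delta,r_0>0$ with the following property. For any fixed integers $k\ge r\ge r_0$, no algorithm distinguishes $\omega\ge k$ from $\omega<r$ in time $O(|V|^{\delta r})$.

**Theorem 3.1.** *Fix $0<\varepsilon\le1$. Approximating asymmetric sum-radii within $2-\varepsilon$ is W[1]-hard in the parameter $k$. Under Gap-ETH it cannot be done in time $f(k)\,n^{c\varepsilon k+O(1)}$, where $c>0$ is an absolute constant.*

**Proof.** The first claim follows from Lemma 3.1 and [14]. For the second, take $c=\delta/4$ and $r=\lfloor\varepsilon k\rfloor$. For a sufficiently large fixed $k$, the running time would be $O(|V|^{2c\varepsilon k+O(1)})=O(|V|^{\delta r})$. □

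## 4. A lower bound for every constant ratio

Fix $\alpha\ge1$ and a clause width $w$. Given a $w$-CNF formula $\varphi$ on $N$ variables, we construct a set cover instance with gap $\alpha$ and $O(\alpha N)$ sets. Its number of elements will be $2^{\gamma N}$ for an arbitrarily small constant $\gamma>0$.

In outline, an assignment is encoded as a collection of labels, and each label is represented by a few sets. A cover that is $\alpha$ times larger than intended has two ways to cheat. It can spend heavily on some positions, and it can offer several labels at each of the others.

Against the first, we use a polynomial code, so that any variable can be read from a few of the remaining positions. Against the second, each label carries a short tag for every other label. A constant number of labels then determines the choice in most of the lists. The cover thus describes a constant number of assignments, and a single element can refute all of them.

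### 4.1. Construction

Set
$$A=\lceil4\alpha\rceil,\qquad Q=4A\le20\alpha,\qquad s=\lceil\log_{3/2}(4Q^2)\rceil .$$
Let $q\ge4$ be a constant power of 2, to be chosen last, and let $F$ be the field of order $q$. Put
$$R=s+Q^s\,wq/2 .$$
Let $t=q^2u$, where $u$ is the least positive integer for which
$$N':=(q/4)^2\,t\log q\ \ge\ N .$$
Then $N'=N+O(1)$. We add dummy variables so that there are $N'$ in all.

*Data.* The $q^2$ points of the plane $F^2$ are called *positions*. Fix $I\subset F$ of size $q/4$. Write an assignment as one vector in $F^t$ for each $p\in I\times I$, so that each variable is a bit stored at some such $p$. By interpolation, these vectors are the values of a polynomial map $P:F^2\to F^t$ of degree less than $q/4$ in each variable. The restriction of $P$ to any line has degree less than $q/2$.

Consider a variable stored at $p$. A *reading* of it is a set of $q/2$ positions on a line through $p$. Given vectors in $F^t$ at those positions, interpolate a polynomial of degree less than $q/2$ along the line, evaluate it at $p$, and take the appropriate bit. This is the *value* of the reading. If the vectors are values of $P$, it is the value of the variable.

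*Tags.* Identify the positions with the elements of the field $F'$ of order $q^2$. A vector $a\in F^t$ can be regarded as the $q^2/2$ coefficients, each in $(F')^u$, of a univariate polynomial. Let $E_v(a)\in(F')^u$ be its value at position $v$. Then
$$a\ne a'\quad\Longrightarrow\quad E_v(a)=E_v(a')\text{ for fewer than }q^2/2\text{ positions }v. \tag{1}$$

*Labels.* A *label* consists of *data* in $F^t$ and, for each position $v'$, a *tag for $v'$* in $(F')^u$. It is a string of
$$\ell=(t+2uq^2)\log q=3t\log q$$
bits. Note that
$$q^2\ell=48N'. \tag{2}$$
The *intended* label at $v$ for a given assignment has data $P(v)$, and its tag for $v'$ is $E_v(P(v'))$.

A labeling of a set $W$ of positions is *valid* if the following hold.

1. For all $v,v'\in W$, the tag for $v'$ in the label at $v$ equals $E_v$ applied to the data at $v'$.
2. For every clause of $\varphi$, and every choice of one reading inside $W$ for each of its variables, the values of these readings satisfy the clause.

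The intended labeling for a satisfying assignment is valid on every $W$.

*Sets.* We represent labels using the following lemma, which is proved in Section 4.3. A word $y\in[Q]^\ell$ *lies in* $S\subseteq[\ell]\times[Q]$ if $(i,y_i)\in S$ for all $i$.

**Lemma 4.1.** *In time $2^{O(Q\ell)}$ one can construct a map $g:\{0,1\}^\ell\to[Q]^\ell$ such that, for every $S$ with $|S|\le A\ell$, there are at most $Q$ labels $\sigma$ for which $g(\sigma)$ lies in $S$.*

The instance has a set for each triple $(v,i,b)\in F^2\times[\ell]\times[Q]$. We call it a set *at* $v$. By (2), the number of sets is
$$m=q^2\ell Q\le960\,\alpha N'. \tag{3}$$
A label $\sigma$ at $v$ is *available* in a collection $Y$ of sets if $(v,i,g(\sigma)_i)\in Y$ for all $i$. A labeling is available if each of its labels is.

*Elements.* There is an element for each pair $(W,Z)$ such that

- $W$ is a set of at most $R$ positions,
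- $Z$ is a collection of sets at positions of $W$, and
- no valid labeling of $W$ is available in $Z$.

This element belongs to exactly those sets at positions of $W$ that are not in $Z$.

There are at most $2^{q^2+RQ\ell}$ elements. Exhaustive enumeration builds the instance in time $2^{O(RQ\ell)}N^{O(1)}$. By (2),
$$RQ\ell=48Q\left(\frac{s}{q^2}+\frac{Q^sw}{2q}\right)N'. \tag{4}$$
Since $Q$, $s$ and $w$ do not depend on $q$, the coefficient of $N'$ tends to 0 as $q$ grows. The bound (3) is unaffected by this choice.

### 4.2. Analysis

**Lemma 4.2.** *If $\varphi$ is satisfiable, there is a cover of size $q^2\ell$.*

**Proof.** At each position, take the $\ell$ sets representing the intended label for a satisfying assignment. Consider an element $(W,Z)$. The intended labeling of $W$ is valid, so it is not available in $Z$. Hence one of our sets at a position of $W$ is outside $Z$, and this set covers the element. □

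**Lemma 4.3.** *If $\varphi$ is unsatisfiable, there is no cover of size at most $\alpha q^2\ell$.*

**Proof.** Let $Y$ be any collection of at most $\alpha q^2\ell$ sets. Availability will refer to $Y$. We find a set $W$ of at most $R$ positions that has no valid available labeling. If $Z$ consists of the sets of $Y$ at positions of $W$, then $(W,Z)$ is an element that $Y$ does not cover.

*Short lists.* Call a position *light* if $Y$ has at most $A\ell$ sets there. At least $3q^2/4$ positions are light. By Lemma 4.1, each of them has at most $Q$ available labels.

*Separating the lists.* Draw $s$ light positions independently and uniformly, and let $T$ be the set drawn. Call a light position $v$ *good* if, whenever $a\ne a'$ are the data of two available labels at $v$, some $z\in T$ has $E_z(a)\ne E_z(a')$.

By (1), one draw fails to separate a given pair with probability at most $2/3$. A light position therefore fails to be good with probability at most $Q^2(2/3)^s\le1/4$. Fix a choice of $T$ for which at least $q^2/2$ positions are good.

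*Reading the variables.* The $q+1$ lines through a position $p$ partition the other positions. One of these lines contains at least
$$\frac{q^2/2-1}{q+1}>\frac q2-1$$
good positions, and hence at least $q/2$. So every variable has a reading that consists of good positions. Fix one such reading for each variable.

*Refuting all candidates.* There are at most $Q^s$ available labelings $\tau$ of $T$. Fix one. At a good position $v$, at most one vector $a$ satisfies both of the following conditions:

- $a$ is the data of an available label at $v$;
- for every $z\in T$, the tag for $v$ in $\tau(z)$ equals $E_z(a)$.

Let $D_\tau(v)$ be this vector, or 0 if there is none. Applying the fixed readings to $D_\tau$ gives an assignment to all the variables. It violates some clause of $\varphi$. Let $W_\tau$ be the union of the fixed readings of the variables of that clause, so that $|W_\tau|\le wq/2$. Define
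$$W=T\cup\bigcup_\tau W_\tau .$$
Then $|W|\le R$.

Suppose $W$ has a valid available labeling, and let $\tau$ be its restriction to $T$. By condition 1, its data at each $v\in W_\tau$ is $D_\tau(v)$. The clause chosen for $\tau$ then violates condition 2, a contradiction. □

**Theorem 4.1.** *Under ETH there is an absolute constant $c>0$ such that, for every fixed $\alpha\ge1$, asymmetric sum-radii has no $\alpha$-approximation with running time $2^{ck/\alpha}n^{O(1)}$. The same holds for set cover with $k$ sets and input size $n$. Under SETH one may take $c=1/1000$.*

**Proof.** Let $\delta$ be the constant in ETH, and put $c=\delta/1000$ and $w=3$. Suppose there is an $\alpha$-approximation with running time $2^{ck/\alpha}n^C$.

Apply the construction, followed by Lemma 2.1 in the clustering case. If some element belongs to no set, then $\varphi$ is unsatisfiable by Lemma 4.2. Otherwise, by Lemmas 4.2 and 4.3, the algorithm returns a solution of cost at most $\alpha q^2\ell$ exactly when $\varphi$ is satisfiable, up to its error probability.

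By (4), we can choose $q$ so that both the construction time and $n^C$ are $O(2^{0.01\delta N})$. By (3), $ck/\alpha\le0.96\,\delta N+O(1)$. The total time is $O(2^{0.97\delta N})$, contradicting ETH.

With $c=1/1000$, the same argument solves $w$-SAT in time $O(2^{0.97N})$ for every $w$, contradicting SETH. □

Additional clusters, as allowed in the bicriteria results of [3], do not help.

**Corollary 4.1.** *Theorems 3.1 and 4.1 remain true if the algorithm may use $K=k^{O(1)}$ clusters and is compared with the optimum for $k$ clusters.*

**Proof.** Replace every element point and every sink by $K+1$ copies. In Section 3, also add isolated vertices to $\Gamma$ until $|V|>K$. The intended solutions keep their cost, and the growth in $n$ does not affect either time bound. As before, we need only consider solutions with integer radii and cost below the cap.

Some copy of each element is not a center. So in Lemma 2.1 the set points of positive radius still form a set cover.

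In Section 3, each group has a point that is not a center, and hence has a center of positive radius. A group of total radius 1 has exactly one such center. Since some copy of each sink is not a center, the centers of this kind again form a clique. □

### 4.3. Technical proof

**Proof of Lemma 4.1.** Let $|S|\le A\ell$, and let $s_i$ be the number of pairs in $S$ with first coordinate $i$. A uniformly random word lies in $S$ with probability
$$\prod_i\frac{s_i}{Q}\le\left(\frac AQ\right)^{\ell}=4^{-\ell},$$
by the inequality of arithmetic and geometric means.

We choose the $2^\ell$ values of $g$ one at a time. Let $\nu(S)$ count the values chosen so far that lie in $S$, with multiplicity, and put
$$\Phi=\sum_{|S|\le A\ell}2^{\ell\,\nu(S)}.$$
Initially $\Phi\le2^{Q\ell}$. A random next word multiplies $\Phi$ by at most $1+2^\ell4^{-\ell}=1+2^{-\ell}$ in expectation. We try all $Q^\ell$ words and take one that minimizes $\Phi$.

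At the end, $\Phi\le e\,2^{Q\ell}<2^{(Q+1)\ell}$, since $\ell\ge2$. Thus $\nu(S)\le Q$ for every $S$ in the sum. The running time is $2^{O(Q\ell)}$. □

## 5. Algorithms for ratios near two

For symmetric distances, one can take any uncovered point, guess the radius of its optimal cluster, and use twice that radius [4]. With asymmetric distances, the point may have no short path back to its center. We instead sample a point from a fractional cover, which gives it a chance of reaching each remaining optimal center.

Fix an optimal solution with balls $B(c_j,r_j)$. Here and in Section 6 we assume that we know a number $G$ with $\mathrm{Opt}\le G\le2\,\mathrm{Opt}$. It suffices to try $2^i$ times each distance, for $0\le i\le\lceil\log k\rceil$, and keep the best cover found. If no attempt finds a cover, we return a single ball containing all the points.

Let $0<\varepsilon\le1/2$ and $\theta=\varepsilon G/(4k)$. Define $a_j=\max(1,\lceil r_j/\theta\rceil)$, and write $a(J)=\sum_{j\in J}a_j$. For the set $J_0$ of all optimal indices,
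$$a(J_0)\le5k/\varepsilon,\qquad 2\theta\,a(J_0)\le(2+\varepsilon)\,\mathrm{Opt}. \tag{5}$$
We guess integers from the distribution
$$p_i=\varepsilon(1-\varepsilon)^{i-1}\ \ge\ \varepsilon\,4^{-\varepsilon i}\qquad(i\ge1).$$

**Algorithm SAMPLE-AND-EXTEND**

1. Set $U=X$.
2. While $U\ne\emptyset$ and fewer than $k$ balls have been chosen:
   - (a) Draw $a$ and $b$ independently from $(p_i)$. Abort if either exceeds $5k/\varepsilon$.
   - (b) By linear programming, find a distribution on points $z\in X$ such that $\Pr[d(z,v)\le a\theta]\ge1/k$ for every $v\in U$. Abort if there is none.
   - (c) Draw $z$, choose the ball $B(z,(a+b)\theta)$, and delete its points from $U$.

Say that an index set $J$ *describes* $U$ if $U\subseteq\bigcup_{j\in J}B(c_j,r_j)$ and $c_j\in U$ for all $j\in J$. Let $n_i(J)$ be the number of $j\in J$ with $a_j=i$, and put
$$\pi(J)=\prod_{i\ge1}\frac{n_i(J)!}{k^{\,n_i(J)}}\ \cdot\ \prod_{j\in J}\frac{\varepsilon^2}{2}\,16^{-\varepsilon a_j}.$$

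**Lemma 5.1.** *Suppose $J$ describes $U$ and at least $|J|$ iterations remain. With probability at least $\pi(J)$, the algorithm covers $U$ by at most $|J|$ further balls of total radius at most $2\theta\,a(J)$.*

**Proof.** We use induction on $|J|$. If $J$ is empty, so is $U$. Otherwise let $a^*=\max_{j\in J}a_j$ and $m=n_{a^*}(J)$. Suppose step 2a draws $a=a^*$. The program in step 2b is feasible, as shown by the uniform distribution on the centers indexed by $J$.

Let $t(z)$ be the number of $j\in J$ with $a_j=a^*$ and $d(z,c_j)\le a^*\theta$. All these centers are in $U$, so
$$\mathbf E[t(z)]\ge m/k. \tag{6}$$

Fix $z$ with $t(z)\ge1$. Starting from $S=\emptyset$, repeatedly add to $S$ any $j\in J\setminus S$ with $d(z,c_j)\le(a^*+a(S))\theta$. When this stops, put $b^*=a(S)$. Then $|S|\ge t(z)$ and $b^*\ge a^*$.

By the triangle inequality, $B(z,(a^*+b^*)\theta)$ contains $B(c_j,r_j)$ for every $j\in S$. It contains no $c_j$ with $j\in J\setminus S$. So if $b=b^*$, the new set $U$ is described by $J\setminus S$, and the chosen ball has radius at most $2\theta\,a(S)$.

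Deleting one index with $a_j=a^*$ multiplies the first product in $\pi$ by $k/m$. Further deletions do not decrease that product. Therefore
$$\pi(J\setminus S)\ \ge\ \pi(J)\cdot\frac km\cdot 2^{|S|}\,\varepsilon^{-2}\,16^{\varepsilon b^*}.$$
Since $p_{a^*}p_{b^*}\ge\varepsilon^2\,16^{-\varepsilon b^*}$ and $2^{|S|}\ge t(z)$, we obtain
$$p_{a^*}\,p_{b^*}\,\pi(J\setminus S)\ \ge\ \pi(J)\,\frac km\,t(z).$$
The draw of $b$ is independent of $a$ and $z$. Averaging over $z$ and using (6) completes the induction. □

**Theorem 5.1.** *For $0<\varepsilon\le1$, a randomized algorithm approximates asymmetric sum-radii within $2+\varepsilon$ in time $(2/\varepsilon)^{O(k)}n^{O(1)}$.*

**Proof.** We may assume $\varepsilon\le1/2$. Initially $J_0$ describes $U$. Apply the inequality $m!\ge x^me^{-x}$ with $m=n_i(J_0)$ and $x=kp_i$. The first product in $\pi(J_0)$ is then at least $e^{-k}\prod_jp_{a_j}$. By (5),
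$$\pi(J_0)\ \ge\ e^{-k}\,(\varepsilon^3/2)^k\,64^{-\varepsilon a(J_0)}\ \ge\ \varepsilon^{3k}\,2^{-O(k)}.$$
Repeat the algorithm $\varepsilon^{-3k}2^{O(k)}$ times and keep the cheapest cover. By Lemma 5.1 and (5), its cost is at most $(2+\varepsilon)\mathrm{Opt}$ with probability at least $2/3$. □

Guessing the largest clusters, as in [3], now gives a match for Theorem 3.1.

**Corollary 5.1.** *For $0<\varepsilon\le1$, a randomized algorithm approximates asymmetric sum-radii within $2-\varepsilon$ in time $(2/\varepsilon)^{O(k)}n^{4\varepsilon k+O(1)}$.*

**Proof.** There are at most $n^2$ relevant balls, so for $\varepsilon>1/2$ exhaustive search suffices.

Otherwise take an optimal cover with as few balls as possible. None of its centers lies in another of its balls. Indeed, if $c_j\in B(c_i,r_i)$, both balls could be replaced by $B(c_i,r_i+r_j)$.

Guess its $\lceil2\varepsilon k\rceil$ largest balls, or all its balls if there are fewer. Their total radius $L$ is at least $2\varepsilon\,\mathrm{Opt}$. The uncovered points include all the remaining optimal centers. Apply Theorem 5.1 to these points, with the remaining number of clusters. The total cost is at most
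$$L+(2+\varepsilon)(\mathrm{Opt}-L)\le(2-\varepsilon)\,\mathrm{Opt}.\qquad\square$$

## 6. An algorithm for larger ratios

Let $\beta$ be an integer with $2\le\beta\le k$. We obtain ratio $O(\beta)$ in time $2^{O(k/\beta)}n^{O(1)}$, using both the greedy algorithm and the linear program of [3]. The greedy algorithm serves to reduce the number of balls. We stop it early and finish by enumeration.

**Lemma 6.1.** *Given $K>k$ balls, one can find at most $k$ balls covering their union, while increasing the total radius by at most $(2+\ln(\beta^2K/k))\,\mathrm{Opt}$. This takes time $2^{O(k/\beta)}(nK)^{O(1)}$.*

**Proof.** Suppose $m\ge2$ of the balls have their centers in $B(z,r)$. They can be merged into one ball at $z$, whose radius is $r$ plus the largest of their radii. This increases the total radius by at most $r$.

Let $\Delta$ be the current number of balls minus $k$, and put $h_0=\lceil k/\beta^2\rceil$. While $\Delta>h_0$, perform a merge that minimizes $r/\min(m-1,\Delta)$. As in [3, Lemma 2.2], this ratio is at most $\mathrm{Opt}/\Delta$. To see this, assign each current ball to an optimal ball containing its center. The sizes $m_j$ of the nonempty classes satisfy $\sum_j\min(m_j-1,\Delta)\ge\Delta$.

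The last of these merges costs at most Opt. An earlier one that reduces $\Delta$ to $\Delta'$ costs at most $\mathrm{Opt}\cdot\ln(\Delta/\Delta')$. Together they cost at most $(1+\ln(K/h_0))\,\mathrm{Opt}$.

Suppose now that $0<\Delta\le h_0$. From the classes just described, we can select disjoint merges that involve at most $2\Delta$ balls, reduce the count by $\Delta$, and cost at most Opt in total. To find such merges, try every subfamily $T$ with $\Delta<|T|\le2\Delta$. By dynamic programming over subsets, split $T$ into $|T|-\Delta$ parts so as to minimize the sum of the radii needed to enclose their centers. This takes $3^{|T|}$ times a polynomial.

There are at most $2k$ balls, so the number of subfamilies is at most $(3k/h_0)^{2h_0}\le(3\beta^2)^{2h_0}$. The time bound follows from $h_0\log\beta=O(k/\beta+\log k)$. □

The linear program of [3] has a variable $y_B\ge0$ for each ball $B$, whose radius we denote by $r_B$. It minimizes $\sum_Br_By_B$ subject to $\sum_By_B\le k$ and $\sum_{B\ni v}y_B\ge1$ for every point $v$. Its value is at most Opt. Put
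$$\lambda=\lceil\ln(4\beta)\rceil,\qquad h=\lceil k/\beta\rceil,\qquad\theta=G/h .$$

**Algorithm GROUP-AND-EXTEND**

1. Solve the linear program. Select each ball $B$ independently with probability $\min(1,\lambda y_B)$.
2. Reduce the selection to at most $k$ balls by Lemma 6.1. Divide these into $h$ groups of at most $\beta$ balls each.
3. For every vector of nonnegative integers $(x_1,\dots,x_h)$ with sum at most $3h$:
   - (a) Starting from the balls of step 2, add $x_i\theta$ to every radius in group $i$, for each $i$.
   - (b) Cover the remaining points by at most $h$ balls, using Theorem 5.1 with ratio 3. Use singletons if at most $h$ points remain.
   - (c) Reduce the result to at most $k$ balls by Lemma 6.1.
4. Return the cheapest cover found.

**Lemma 6.2.** *With probability at least $1/6$, the algorithm returns a cover of cost $O(\beta)\,\mathrm{Opt}$. Its running time is $2^{O(k/\beta)}n^{O(1)}$.*

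**Proof.** Step 1 misses a given optimal center with probability at most $e^{-\lambda}\le1/(4\beta)$. By Markov's inequality, the following all hold with probability at least $1/4$:

- at most $4\lambda k$ balls are selected;
- their total radius is at most $4\lambda\,\mathrm{Opt}$;
- at most $h$ optimal centers are missed.

Assume that they do. After step 2, the total radius is $O(\log\beta)\,\mathrm{Opt}$.

We exhibit a suitable vector $x$. Let $J$ index the optimal centers that are uncovered after step 2, so $|J|\le h$. Assign each other index $j$ to a group with a ball containing $c_j$. Set $x_i$ to the largest value of $\lceil r_j/\theta\rceil$ assigned to group $i$, or to 0 if there is none. Then, while some $c_j$ with $j\in J$ lies in an enlarged ball of a group $i$, add $\lceil r_j/\theta\rceil$ to $x_i$ and delete $j$ from $J$.

Each optimal radius contributes at most once, and at most $2h$ contributions are rounded up. Hence
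$$\sum_ix_i\le\mathrm{Opt}/\theta+2h\le3h .$$

For this vector, every optimal ball with index outside the final $J$ is covered after step 3a. The centers with index in $J$ are uncovered. So the remaining points have a cover by at most $h$ balls centered among themselves, of cost at most Opt. With probability at least $2/3$, step 3b therefore adds at most $3\,\mathrm{Opt}$. Step 3a adds at most $3h\beta\theta\le6\beta\,\mathrm{Opt}$, and step 3c adds $O(\log\beta)\,\mathrm{Opt}$.

There are $\binom{4h}{h}\le2^{4h}$ vectors, and each is processed in time $2^{O(k/\beta)}n^{O(1)}$. □

**Theorem 6.1.** *For every $\alpha\ge3$, a randomized algorithm approximates asymmetric sum-radii within $\alpha$ in time $2^{O(k/\alpha)}n^{O(1)}$. The hidden constants are absolute. Under ETH, the exponent $k/\alpha$ is optimal up to an absolute constant factor for every fixed $\alpha\ge3$.*

**Proof.** The case $k=1$ is solved by trying every center. Let $C\beta$ be the ratio in Lemma 6.2. If $\alpha<2C$, use Theorem 5.1 with $\varepsilon=1$. Otherwise use Lemma 6.2 with $\beta=\min(k,\lfloor\alpha/C\rfloor)$, and repeat a constant number of times. Optimality is Theorem 4.1. □

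Our bounds leave open the behavior at the threshold itself. We do not know whether ratio exactly 2 is achievable in time $f(k)n^{O(1)}$, or whether the base of the exponential in Theorem 5.1 must grow as $\varepsilon$ tends to 0. The best constant in the exponent $k/\alpha$ is also unknown.
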